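Claude

*Autonomous unpublished manuscript*

Article

# Projected Momentum on Smooth Quasiconvex Losses: A Sharp Momentum Threshold in Hilbert Spaces and, below It, Finite Length in Finite Dimension

**Abstract:** Okereke, Bello, and Onwukwe proposed a projected gradient method with momentum (AMLA) for the deconvolution of tumor-infiltrating immune cells. They proved convergence for convex losses and, on bounded subsets of $\mathbb R^n$, for Kurdyka–Łojasiewicz (KL) losses, provided that the momentum decreases to zero. We study quasiconvex losses that have a minimizer and a $K$-Lipschitz gradient. The momentum may be any sequence in an interval $[-b,a]$ with $a,b\ge0$, and the step size satisfies $\lambda K<2(1-\max\{a,b\})$. If $a+b\le1$, the iterates converge weakly to a critical point in every real Hilbert space. This threshold is exact: if $a,b<1$ and $a+b>1$, then for every step size there is an infinite-dimensional problem of this kind on which a periodic momentum sends the iterates to infinity. The step size bound is also exact when $a\ge b$. In $\mathbb R^n$, and for $a+b<1$, the iterates have finite length, at most $M^n$ times their diameter, where $M$ depends only on $a$, $b$, and $\lambda K$. No KL property is assumed.

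**Keywords:** constrained optimization; projected gradient method; momentum; quasiconvex loss; weak convergence; finite length; nonlinear functional analysis

## 1. Introduction

Estimating cell-type fractions from bulk gene expression leads to the minimization of a smooth loss over a simplex. For this task, Okereke, Bello, and Onwukwe [1] introduced an algorithm, called AMLA, that combines a projected gradient step with a momentum parameter $\alpha_j$. Their analysis requires a step size below $1/K$ and parameters $\alpha_j\ge0$ that decrease to zero. It yields square-summable increments (Theorem 12 there), weak convergence when the gradient is monotone and a critical point exists (Theorem 13), and convergence for KL losses on bounded subsets of $\mathbb R^n$ (Theorem 14).

Related work falls into three groups. The first concerns inertial methods for convex or KL functions. The heavy-ball method and its proximal versions were analyzed for convex functions with nonnegative inertia in [2,3], and for KL functions in [4]. Inertia of either sign is allowed in [5,6], where convergence of the iterates rests on the KL property.

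The second group concerns quasiconvex functions. Convergence is known for gradient and projected gradient methods without momentum [7,8], and for the heavy-ball differential equation and implicit inertial schemes [9,10]. The explicit heavy-ball method has been treated under strong quasiconvexity [11].

The third group concerns the length of trajectories. Smooth convex functions need not have the KL property [12], so the usual proof of finite length is not always available. A substitute is self-contractedness: the distance to each point of the trajectory does not increase until that point is reached. Bounded self-contracted curves in $\mathbb R^n$ have finite length [13–15]. For convex losses and $\lambda\le1/K$, gradient and proximal-gradient iterates are self-contracted [16,17], and [16] bounds the length of gradient descent by $2^{O(n\log n)}$ times the initial distance to the minimizers. Momentum destroys self-contractedness, and the Nesterov flow of a convex function can have infinite length [18].

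The aim of this paper is to determine how freely the momentum of AMLA may vary when the loss is only quasiconvex. We show that, for step sizes in the usual descent range, the deciding quantity is the length of the interval $[-b,a]$ in which the momentum moves. The critical length is one. Below it, we also prove a uniform length bound in finite dimension. To our knowledge, both the threshold and this bound are new.

## 2. Materials and Methods

### 2.1. Formulation of the Problem

Let $C$ be a nonempty, closed, and convex subset of a real Hilbert space $\mathbb H$. We consider

$$\min_{v\in C} g(v), \tag{1}$$

where the gradient $A$ of $g$ is $K$-Lipschitz on $C$. In the deconvolution problem, $C$ is the simplex of cell-type proportions.

### 2.2. Specification of the Loss Functions

We assume that $g$ is quasiconvex on $C$, meaning that its sublevel sets in $C$ are convex. We call such a loss $K$-admissible (Definition 1 in Appendix A). The class contains every convex loss with a $K$-Lipschitz gradient. It also contains nonconvex losses, including losses with plateaus and with critical points that are not minimizers.

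### 2.3. The Algorithm and Its Control Parameters

Given $v_0,v_1\in C$, AMLA computes

$$w_j=v_j+\alpha_j(v_{j-1}-v_j),\qquad v_{j+1}=\wp_C(w_j-\lambda Av_j),\qquad j\ge1, \tag{2}$$

where $\wp_C$ is the projection onto $C$. A positive $\alpha_j$ pulls the iterate back toward its predecessor, as in [1]. A negative $\alpha_j$ gives a heavy-ball step. We fix $a,b\ge0$ and assume

$$-b\le\alpha_j\le a\quad(j\ge1),\qquad 0<\lambda K<2\,(1-\max\{a,b\}). \tag{3}$$

The sequence $\{\alpha_j\}$ is otherwise arbitrary. The parameters allowed in [1] satisfy (3) with $b=0$ and $a=\sup_j\alpha_j<(2-\lambda K)/3$. In particular, they satisfy $a+b<1$.

## 3. Results

The formal statements and their proofs are in Appendix A.

### 3.1. Convergence up to the Threshold

Let $g$ be $K$-admissible and have a minimizer, and assume (3) and $a+b\le1$. Then the iterates either converge weakly to a minimizer or converge strongly to a critical point (Theorem 7). This contains the convergence statement of Theorem 13 in [1].

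### 3.2. Divergence beyond the Threshold

Let $\mathbb H$ be infinite-dimensional, and let $a,b\in(0,1)$ with $a+b>1$. For all $\lambda,K>0$, there are a set $C$, a $K$-admissible loss with a minimizer, and a periodic sequence $\alpha_j\in\{-b,0,a\}$ for which $\|v_j\|\to\infty$ (Theorem 8).

For $a\ge b\ge0$, which includes the setting of [1], this gives a complete description in infinite dimension. Weak convergence for all such problems, initial points, and momentum sequences in $[-b,a]$ holds if and only if

$$a+b\le1\quad\text{and}\quad\lambda K<2(1-a) \tag{4}$$

(Corollary 9).

### 3.3. Finite Length in Finite Dimension

Let $\mathbb H=\mathbb R^n$, let $g$ be $K$-admissible, and assume (3) and $a+b<1$. Then

$$\sum_{i=j+1}^{l}\|v_i-v_{i-1}\|\le M^n\operatorname{diam}\{v_j,\dots,v_l\}\qquad(0\le j<l), \tag{5}$$

where $M$ depends only on $a$, $b$, and $\lambda K$ (Theorem 10). If a minimizer exists, the total length is finite. In that case, only $O(1/\eta)$ iterates have a projected gradient residual of at least $\eta$, whereas square summability gives $O(1/\eta^2)$.

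**Table 1.** Hypotheses and conclusions for losses with a $K$-Lipschitz gradient and a minimizer.

| Result | Setting | Loss | Parameters | Conclusion |
|---|---|---|---|---|
| [1], Theorem 13 | Hilbert space | convex | $(2-\lambda K)/3>\alpha_j\downarrow0$, $\lambda K<1$ | weak convergence |
| [1], Theorem 14 | bounded $C\subset\mathbb R^n$ | KL | as above | convergence |
| [16,17] | $\mathbb R^n$ | convex | $\alpha_j=0$, $\lambda K\le1$ | uniform length bound |
| Theorem 7 | Hilbert space | quasiconvex | (3), $a+b\le1$ | weak convergence |
| Theorem 10 | $\mathbb R^n$ | quasiconvex | (3), $a+b<1$ | uniform length bound |

## 4. Discussion

The threshold has a simple origin. When the projection is inactive, the gradient computed at step $j$ contributes a total displacement $-\lambda\gamma_jAv_j$ over all subsequent steps, where

$$\gamma_j=1-\alpha_{j+1}+\alpha_{j+1}\alpha_{j+2}-\cdots. \tag{6}$$

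Weights of this form were used by Attouch and Cabot [19] for nonnegative inertia. For $a,b<1$, they are nonnegative for every sequence in $[-b,a]$ exactly when $a+b\le1$.

Beyond that value, some gradients act with the wrong sign. Our counterexample tilts the level sets of the loss at exactly those iterates, which creates a steady outward drift. To sustain the drift, the iterates keep turning into new directions, a device familiar from the examples of Baillon [20] and Hundal [21]. The iterates escape even when (3) holds, so that the usual Lyapunov function decreases at every step.

The length bound replaces self-contractedness by an averaged property that survives momentum (Lemma 6). Measuring the variation along a subspace and arguing by induction on its dimension is in the spirit of Stepanov and Teplitskaya [15]. The averaged hypothesis, however, does not require any distance to be monotone.

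The deconvolution loss of [1] is an average of terms $s^{2\theta}-2b_is^\theta+b_i^2$, where $b_i\ge0$ is a measured expression and $s>0$ is affine in the proportions. It is therefore convex for $1/2\le\theta\le1$, which includes the value $0.92$ used there. For these exponents, (5) bounds the total movement of the estimated proportions independently of the data, once $a$, $b$, $\lambda K$, and the number of cell types are fixed.

The results have limits. KL losses that are not quasiconvex lie outside our theorems, so Theorem 14 of [1] is strengthened only within the quasiconvex class. We do not claim that the step size bound is optimal when $b>a$, or that the threshold is necessary for convex losses. Finite length is proved only for $a+b<1$, and the constant $M$ is not optimized.

## 5. Conclusions

For smooth quasiconvex losses with a minimizer and parameters satisfying (3), AMLA is guaranteed to converge weakly in all Hilbert spaces exactly when $a+b\le1$. The momentum need not vanish, decrease, or keep its sign. In finite dimension and for $a+b<1$, the iterates also have finite length, with a bound that is uniform over the losses and the constraint sets.

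## Appendix A

Throughout, $C$ is a nonempty, closed, and convex subset of a real Hilbert space $\mathbb H$, and $x^\pm=\max\{\pm x,0\}$ for real $x$. Replacing $(g,K)$ by $(\lambda g,\lambda K)$, we take $\lambda=1$ in all proofs.

**Definition 1.** A function $g$ is a *$K$-admissible loss on $C$* if it is Fréchet differentiable on an open set containing $C$, its gradient $A$ is $K$-Lipschitz on $C$, and all sets $\{v\in C:g(v)\le\eta\}$ are convex. Differentiation along a segment then gives

$$v,z\in C,\quad g(z)\le g(v)\quad\Longrightarrow\quad\langle Av,z-v\rangle\le0. \tag{A1}$$

A point $v\in C$ is *critical* if $\langle Av,z-v\rangle\ge0$ for all $z\in C$.

**Definition 2.** For a sequence $\{x_i\}$ in $\mathbb R^n$, a subspace $V$, and indices $j\le l$, put

$$D(j,l)=\operatorname{diam}\{x_j,\dots,x_l\},\qquad L_V(j,l)=\sum_{i=j+1}^l\|\wp_V(x_i-x_{i-1})\|,\qquad L=L_{\mathbb R^n}.$$

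**Lemma 3** ([1], Lemma 6). *If $A$ is $K$-Lipschitz on $C$, then $|g(z)-g(v)-\langle Av,z-v\rangle|\le\frac K2\|z-v\|^2$ for all $v,z\in C$.*

**Lemma 4** (Opial [22]). *Let $\mathcal S\subseteq\mathbb H$ be nonempty. Suppose that $\|v_j-z\|$ converges for every $z\in\mathcal S$ and that every weak sequential cluster point of $\{v_j\}$ lies in $\mathcal S$. Then $\{v_j\}$ converges weakly to a point of $\mathcal S$.*

Part (a) of the next lemma is the standard estimate for inertial methods [1,4].

**Lemma 5.** *Let $g$ be $K$-admissible, and let $\{v_j\}$ be generated by (2) under (3), with $\lambda=1$. Put $\mu=\max\{a,b\}$, $\sigma=1-\mu-K/2\in(0,1)$, and*

$$d_j=v_j-v_{j-1},\qquad E_j=g(v_j)+\tfrac\mu2\|d_j\|^2,\qquad q_j(z)=\langle d_j,z-v_j\rangle.$$

*(a) For $j\ge1$, we have $E_{j+1}+\sigma\|d_{j+1}\|^2\le E_j$.*

*(b) For $j\ge2$ and $z\in C$,*

$$\langle Av_j,z-v_j\rangle\ge-(3\|d_j\|+\|d_{j-1}\|)\|z-v_j\|,$$

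$$g(v_j)-g(z)\le(3\|d_j\|+\|d_{j-1}\|)\|z-v_j\|+\|z-v_j\|^2.$$

*(c) For $j\ge2$ and $z\in C$ with $g(z)\le g(v_j)$,*

$$q_{j+1}(z)+\alpha_jq_j(z)\ge-\delta_j,\qquad\text{where }\delta_j=(4\|d_j\|+\|d_{j-1}\|)\|d_{j+1}\|.$$

*(d) For $j\ge1$, we have $2q_j(z)=\|v_{j-1}-z\|^2-\|v_j-z\|^2-\|d_j\|^2$.*

**Proof.** The characterization of the projection reads

$$\langle d_{j+1}+\alpha_jd_j+Av_j,\;z-v_{j+1}\rangle\ge0\qquad(z\in C). \tag{A2}$$

Taking $z=v_j$ and using Lemma 3, we obtain

$$g(v_{j+1})-g(v_j)\le-(1-K/2)\|d_{j+1}\|^2+\tfrac\mu2(\|d_j\|^2+\|d_{j+1}\|^2),$$

which is (a). The first inequality in (b) follows from (A2) at index $j-1$ and $\|Av_j-Av_{j-1}\|\le2\|d_j\|$. The second then follows from Lemma 3.

For (c), inequality (A2) gives

$$\begin{aligned}q_{j+1}(z)+\alpha_jq_j(z)&=\langle d_{j+1}+\alpha_jd_j,z-v_{j+1}\rangle+\alpha_j\langle d_j,d_{j+1}\rangle\\&\ge\langle Av_j,v_j-z\rangle+\langle Av_j,d_{j+1}\rangle-\|d_j\|\|d_{j+1}\|.\end{aligned}$$

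The first term is nonnegative by (A1). The second is bounded below by (b), applied to the point $v_{j+1}$. Part (d) is the expansion of a square. $\square$

**Lemma 6.** *Let $B\ge1$, and let $\{x_i\}\subset\mathbb R^n$ satisfy*

$$\sum_{i=j+1}^l|\langle x_i-x_{i-1},x_l-x_i\rangle|\le B\,D(j,l)^2\qquad\text{for all }j<l. \tag{A3}$$

*Then $L(j,l)\le(80B)^nD(j,l)$ for all $j<l$.*

**Proof.** Write $x_q-x_p=(x_q-x_i)-(x_p-x_i)$ and apply (A3) twice. This gives

$$\sum_{i=j+1}^p|\langle x_i-x_{i-1},x_q-x_p\rangle|\le2B\,D(j,q)^2\qquad(j\le p<q). \tag{A4}$$

Put $M=80B$. We prove by induction on $m$ that, for every subspace $V$ of codimension $m$ and all $j\le l$,

$$L(j,l)\le M^m\big(D(j,l)+L_V(j,l)\big). \tag{A5}$$

The case $m=0$ is trivial, and the case $m=n$ is the lemma. Let $m\ge1$, and fix $V$. Call $[j,l]$ a *run* if $D(k,l)>2L_V(k,l)$ whenever $j<k<l$.

First, let $[j,l]$ be a run with $j<l$. Set $k_1=l-1$, and write $D_s=D(k_s,l)$. If $k_s=j$, stop. Otherwise, let $j_s$ be the smallest index in $[j,k_s]$ with $D(j_s,l)\le2D_s$. If $j_s=j$, stop. Otherwise, continue with $k_{s+1}=j_s-1$.

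By construction $D_{s+1}>2D_s$, so $\sum_sD_s\le2D(j,l)$. The run has been divided into single steps $[k_s,k_s+1]$, each of length at most $D_s$, and blocks $[j_s,k_s]$ with $k_s>j$.

For such a block, choose $k_s\le p<q\le l$ with $\|x_q-x_p\|=D_s>0$, and let $u=(x_q-x_p)/D_s$. The run property gives $\|\wp_Vu\|\le L_V(k_s,l)/D_s<1/2$. Hence $V'=V+\mathbb Ru$ has codimension $m-1$, and for every $x$,

$$\|\wp_{V'}x\|\le\|\wp_Vx\|+\frac{|\langle x,u-\wp_Vu\rangle|}{\|u-\wp_Vu\|}\le2\|\wp_Vx\|+2|\langle x,u\rangle|.$$

Since $D(j_s,q)\le2D_s$, inequality (A4) yields $L_{V'}(j_s,k_s)\le2L_V(j_s,k_s)+16BD_s$. By the induction hypothesis,

$$L(j_s,k_s)\le M^{m-1}\big((2+16B)D_s+2L_V(j_s,k_s)\big).$$

Adding the blocks and the single steps shows that every run satisfies

$$L(j,l)\le M^{m-1}\big(38B\,D(j,l)+2L_V(j,l)\big). \tag{A6}$$

Now let $j<l$ be arbitrary. Let $k$ be the largest index in $[j,l-1]$ with $D(k,l)\le2L_V(k,l)$, or let $k=j$ if there is none. Then $[k,l]$ is a run. Repeating this on $[j,k]$ divides $[j,l]$ into runs. Each of them, except possibly the leftmost, satisfies $D\le2L_V$. Their diameters therefore sum to at most $D(j,l)+2L_V(j,l)$, and summing (A6) proves (A5). $\square$

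**Theorem 7.** *Let $g$ be a $K$-admissible loss on $C$ with a minimizer $z^*$. Assume (3) and $a+b\le1$, and let $\{v_j\}$ be generated by (2). Put $R=\|v_1-z^*\|+\|v_1-v_0\|$. Then:*

*(a) $g(v_j)$ has a limit $g_\infty$, and $\sup_j\|v_j-z^*\|\le cR$, where $c$ depends only on $a$, $b$, and $\lambda K$;*

*(b) if $g_\infty=g(z^*)$, then $\{v_j\}$ converges weakly to a minimizer;*

*(c) if $g_\infty>g(z^*)$, then $\{v_j\}$ converges strongly to a critical point.*

**Proof.** Since $z^*=\wp_C(z^*-Az^*)$ and $\wp_C$ is nonexpansive, we have $\|v_2-z^*\|\le3R$ and $\|d_2\|\le4R$. Lemma 5(b) gives $g(v_2)-g(z^*)\le48R^2$. By Lemma 5(a), the sequences $E_j$ and $g(v_j)$ converge, and

$$\sum_{j\ge2}\delta_j\le5\sum_{j\ge1}\|d_j\|^2\le cR^2. \tag{A7}$$

Put $\Gamma=1/(1-b)$. For $\alpha\in[-b,a]$, the map $x\mapsto1-\alpha x$ sends $[0,\Gamma]$ into itself, because $1+b\Gamma=\Gamma$ and $1-a\Gamma\ge0$. The last inequality is the hypothesis $a+b\le1$. The series (6) converges absolutely, and its partial sums arise by applying such maps to $1$. Hence

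$$0\le\gamma_j\le\Gamma,\qquad\gamma_j=1-\alpha_{j+1}\gamma_{j+1}.$$

Define $\Phi_j(z)=\frac12\|v_j-z\|^2+\alpha_j\gamma_jq_j(z)$. If $j\ge2$, $z\in C$, and $g(z)\le g(v_j)$, then Lemma 5(c,d) gives

$$\Phi_{j+1}(z)-\Phi_j(z)\le-\gamma_j\big(q_{j+1}(z)+\alpha_jq_j(z)\big)\le\Gamma\delta_j. \tag{A8}$$

In addition,

$$\big|\Phi_j(z)-\tfrac12\|v_j-z\|^2\big|\le\Gamma\|d_j\|\|v_j-z\|\le\tfrac14\|v_j-z\|^2+\Gamma^2\|d_j\|^2. \tag{A9}$$

Taking $z=z^*$ and using (A7) proves (a). For every minimizer $z$, the sequence $\Phi_j(z)$ is bounded below and has summable positive increments. It therefore converges, and so does $\|v_j-z\|$, by (A9).

In case (b), each weak cluster point lies in every closed convex set $\{v\in C:g(v)\le g(z^*)+\eta\}$ with $\eta>0$. It is thus a minimizer, and Lemma 4 applies.

In case (c), we use the boundedness of $\{v_j\}$ and the continuity of $g$ at $z^*$. They provide $\vartheta\in(0,1)$ and $J\ge2$ such that the points $z_k=(1-\vartheta)z^*+\vartheta v_k$ satisfy $g(z_k)\le g(v_j)$ for all $k$ and all $j\ge J$. By (A7)–(A9),

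$$\|v_l-z_k\|^2-\|v_k-z_k\|^2\le o(1)\qquad\text{as }k\to\infty,\text{ uniformly in }l\ge k.$$

The left side equals

$$\vartheta\|v_l-v_k\|^2+(1-\vartheta)\big(\|v_l-z^*\|^2-\|v_k-z^*\|^2\big).$$

Since $\|v_j-z^*\|$ converges, $\{v_j\}$ is a Cauchy sequence. Its limit is critical by Lemma 5(b). $\square$

**Theorem 8.** *Let $\mathbb H$ be infinite-dimensional, let $a,b\in(0,1)$ with $a+b>1$, and let $\lambda,K>0$ be arbitrary. There exist a closed convex set $C$, a $K$-admissible loss on $C$ with a minimizer, a periodic sequence $\alpha_j\in\{-b,0,a\}$, and initial points $v_0=v_1\in C$ such that the iterates (2) satisfy $\|v_j\|\to\infty$. Moreover, $w_j-\lambda Av_j\in C$ for every $j$.*

**Proof.** We construct the iterates first and then fit a loss to them.

Let $\theta$ be the convolution of $y\mapsto y^+$ with an even smooth probability density that is positive exactly on $(-1,1)$. For $W>0$, put $\Theta(Y,W)=W\theta(Y/W)$. This function is smooth, jointly convex, and positively homogeneous of degree one. It satisfies

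$$\Theta=Y^+\ \text{ if }|Y|\ge W,\qquad Y^+\le\Theta\le Y^++W,\qquad0\le\Theta_Y,\Theta_W\le1. \tag{A10}$$

For the last bound, note that $\theta(y)-y\theta'(y)$ vanishes for $|y|\ge1$, is nondecreasing for $y<0$, and is nonincreasing for $y>0$.

Since $a/(1-b)>1$, we can fix an integer $P\ge2$ with

$$\gamma:=a(1+b+\dots+b^{P-2})-1>0.$$

Call $j$ *marked* if $P$ divides $j$. Set $\alpha_j=0$ for marked $j$, set $\alpha_j=a$ for $j\equiv1\pmod P$, and set $\alpha_j=-b$ otherwise.

In this proof, $c$ denotes positive constants that depend only on $a,b,P,\theta$. A parameter $\kappa>1$ is fixed close to $1$, in terms of these constants and $K$. The symbols $O$ and $o$ refer to large times or indices and may depend on $\kappa$.

*Step 1: a periodic planar model.* Put $\eta_0=\kappa$ and $\eta_j=1-\alpha_j\eta_{j-1}$ for $1\le j<P$. For $\kappa$ near $1$, all these numbers are at least $(1-a)/2$. Define

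$$S=\sum_{j=0}^{P-1}\eta_j,\qquad k=\sqrt{(\kappa-1)S/\gamma},\qquad\nu=\frac{k\gamma}S,\qquad\epsilon=\frac{k}{\kappa\,\theta'(-1/2)}.$$

Let $(\kappa_j,k_j)=(\kappa,k)$ for marked $j$, and $(\kappa_j,k_j)=(1,0)$ otherwise. Then $\kappa_j-k_j\nu=1$ for all $j$.

Define points $(\xi_j,\zeta_j)\in\mathbb R^2$ by $(\xi_0,\zeta_0)=(4\epsilon\theta(-1/2),-2)$ and

$$\Delta_{j+1}:=(\xi_{j+1}-\xi_j,\zeta_{j+1}-\zeta_j)=-\alpha_j\Delta_j+(\kappa_j,-k_j),\qquad\Delta_0=0. \tag{A11}$$

The increments $\Delta_1,\Delta_2,\dots$ are $P$-periodic, and their sum over one period is $(S,k\gamma)=(S,\nu S)$.

Let $X_j=\xi_0$ for marked $j$ and $X_j=0$ otherwise. Put $\varsigma_j=\xi_j-X_j$ and $Z_j=\zeta_j-\nu\varsigma_j$. Then $\varsigma_{j+P}=\varsigma_j+S$, the sequence $Z_j$ is $P$-periodic, and $Z_0=-2$. As $\kappa\downarrow1$, we have $\epsilon,\nu\to0$ and $Z_j\to-2$. We may therefore assume that

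$$0<\epsilon,\nu<1/2,\qquad Z_j<-1,\qquad\varsigma_{j+1}-\varsigma_j\ge(1-a)/4.$$

Choose a smooth $S$-periodic function $\omega:\mathbb R\to[1,4]$ with $|\omega'|,|\omega''|\le c$ and $\omega'(\varsigma_j)=0$, such that $\omega(\varsigma_j)=4$ for marked $j$ and $\omega(\varsigma_j)=1$ otherwise. Then, for all $j$,

$$\epsilon\,\Theta(Z_j,\omega(\varsigma_j))=X_j,\qquad\epsilon\,\Theta_Y(Z_j,\omega(\varsigma_j))=k_j/\kappa_j. \tag{A12}$$

*Step 2: the iterates.* Embed $L^2(0,\infty)$ isometrically in $\mathbb H$. Let $p(t)$ be the function $y\mapsto\sqrt2\,e^t\exp(-e^{2t}y)$, and let $u=p'$. The curve $p$ is smooth, and $\langle p(s),p(t)\rangle=\operatorname{sech}(t-s)$.

Differentiating this identity shows that $p(t)$ and $u(t)$ are orthonormal, that each derivative of $p$ has constant norm, and that $\langle p^{(i)}(s),p(t)\rangle=O(e^{-|t-s|})$. For $t\ge s$, it also gives

$$\begin{aligned}\langle u(s),p(t)\rangle&=\operatorname{sech}(t-s)\tanh(t-s),\\ \langle2u(s)-u'(s),p(t)\rangle&=\operatorname{sech}(t-s)\big(1+2\tanh(t-s)-2\tanh^2(t-s)\big)\ge\operatorname{sech}(t-s).\end{aligned} \tag{A13}$$

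For $t\ge0$, put

$$h(t)=e^{-40t},\qquad r(t)=e^{\nu t}+\frac{e^{-t}}{1+\nu},\qquad\rho=rh,\qquad\bar z(t)=-\int_t^\infty e^{-s}p(s)\,ds.$$

Then $r'+e^{-t}=\nu r$, and hence $(\bar z+rp)'=r(u+\nu p)$.

For large $j$, define $t_j$ by $e^{40t_j}/40=\varsigma_j$. A subscript $j$ on $h,r,\rho,p,u$ denotes evaluation at $t_j$. We have $t_{j+1}-t_j=h_j(\varsigma_{j+1}-\varsigma_j)+O(h_j^2)$. Set

$$\bar v_j=\bar z(t_j)+r_jp_j+\rho_j(X_ju_j+Z_jp_j),\qquad G_j=\rho_j(-\kappa_ju_j+k_jp_j).$$

Starting at a large marked index, define $d_{j+1}=-\alpha_jd_j-G_j$. Both $\bar v_{j+1}-\bar v_j$ and $d_{j+1}$ are of the form

$$\rho_j\big((\xi_{j+1}-\xi_j)u_j+(\zeta_{j+1}-\zeta_j)p_j\big)+O(\rho_jh_j).$$

For the former, this is Taylor's formula. For the latter, it follows from (A11): the recursion restarts at each marked index, and $\rho u$ and $\rho p$ change by $O(\rho_jh_j)$ during one period.

Consequently, the series

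$$\mathcal E_j=-\sum_{i\ge j}\big(d_{i+1}-\bar v_{i+1}+\bar v_i\big)$$

converges, with $\mathcal E_{j+1}-\mathcal E_j=O(\rho_jh_j)$ and $\mathcal E_j=O\big(\int_{t_j}^\infty\rho\big)=O(\rho_j)$.

Join consecutive values $\mathcal E_j$ by rescaled copies of a fixed smooth step function that is constant near both endpoints. This gives a smooth curve with $\mathcal E(t_j)=\mathcal E_j$, with $\mathcal E,\mathcal E'=O(\rho)$, and with $\mathcal E''=O(r)$. Put $z=\bar z+\mathcal E$ and

$$v_j=\bar v_j+\mathcal E_j=z(t_j)+r_jp_j+\rho_j(X_ju_j+Z_jp_j). \tag{A14}$$

Then $v_{j+1}-v_j=d_{j+1}$ and $v_j-r_jp_j\to0$. Thus, for large $j$,

$$v_{j+1}=v_j+\alpha_j(v_{j-1}-v_j)-G_j,\qquad\text{and}\qquad\|v_j\|\to\infty. \tag{A15}$$

It remains to find an admissible loss with a minimizer and with gradient $G_j$ at $v_j$.

*Step 3: a family of convex functions.* For large $t$, define the following affine functions of $x\in\mathbb H$, where $p,u,z,r$ are evaluated at $t$:

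$$\ell=-\langle u,x-z\rangle,\qquad y=\langle p,x-z\rangle,\qquad Y=y-r,$$

$$m_0=\langle2u-u',x-z\rangle,\qquad m_1=m_0-y/2.$$

Put $\tau(t)=e^{-t}/12$. We claim that, for $T_0$ large and $i=0,1$,

$$m_i(s,v_j)\ge2\tau(s)\quad(T_0\le s\le t_j),\qquad m_i(s,0)\ge2\tau(s)\quad(s\ge T_0). \tag{A16}$$

Indeed, $v_j-z(s)=r_jp_j+\int_s^{t_j}e^{-t}p(t)\,dt+O(\rho(s))$. By (A13),

$$m_i(s,v_j)\ge\tfrac12r_j\operatorname{sech}(t_j-s)+\tfrac12\int_s^{t_j}e^{-t}\operatorname{sech}(t-s)\,dt-O(\rho(s)).$$

The first term exceeds $e^{-s}/5$ if $t_j\le s+1$, and the second does so otherwise. Since $\rho(s)=o(e^{-s})$, the claim for $v_j$ follows. For $x=0$, use $-z(s)=\int_s^\infty e^{-t}p(t)\,dt+O(\rho(s))$ in the same way.

For $t\ge T_0$, define

$$\pi=\Theta(\tau-m_0,\tau)+\Theta(\tau-m_1,\tau),\qquad Q(t,x)=\int_{T_0}^te^{3(t-s)}\pi(s,x)\,ds,$$

$$\beta(t)=\rho(t)\,\omega(e^{40t}/40),\qquad W=\sqrt{\beta^2+Q^2},\qquad\Xi=\Theta(Y,W),$$

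$$F(t,x)=\ell+Q+\epsilon\,\Xi.$$

The function $F$ is smooth. It is convex in $x$, because $Q$ is convex and nonnegative, $W$ is therefore convex, and $\Theta$ is convex and nondecreasing in $W$.

A subscript $t$ denotes a partial derivative, and $\nabla$ acts on $x$. For large $t$, uniformly in $x$,

$$\ell_t=m_0+2\ell+O(\rho),\qquad Y_t=-\ell-\nu r+O(\rho),\qquad Q_t=3Q+\pi, \tag{A17}$$

$$\rho\le\beta\le4\rho\le r/2,\qquad|\beta'|\le cr,\qquad\beta|\beta''|\le cr^2. \tag{A18}$$

By (A16), the quantities $Q$, $Q_t$, and $\nabla Q$ vanish at $(t_j,v_j)$. At this point, (A14) gives $\ell=-\rho_jX_j$, $Y=\rho_jZ_j$, and $m_0=r_j+O(\rho_j)$. We also have $W=\rho_j\omega(\varsigma_j)$ and $\beta'(t_j)=O(\rho_j)$. Using (A12), (A17), and $\kappa_j-k_j\nu=1$, we obtain

$$F=0,\qquad\nabla F=\frac{G_j}{\rho_j\kappa_j},\qquad F_t=\frac{r_j}{\kappa_j}\big(1+O(h_j)\big)\qquad\text{at }(t_j,v_j). \tag{A19}$$

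At $x=0$ and for large $t$, we have $Q=0$ and $Y<-W$. Thus, by (A13),

$$F(t,0)=\ell(t,0)=-e^{-t}\int_0^\infty e^{-s}\operatorname{sech}s\,\tanh s\,ds+O(\rho)<0. \tag{A20}$$

*Step 4: the sets $\{F(t,\cdot)\le0\}$ are nested.* We show that, for all large $t$ and all $x$,

$$F(t,x)=0\quad\Longrightarrow\quad F_t(t,x)\ge\tfrac14(y^++Q)+\tfrac12\tau. \tag{A21}$$

At a zero of $F$, we have $-\ell=Q+\epsilon\Xi\ge0$. Also, (A10) gives $\pi\ge\tau-m_0+y^+/2$. Therefore, by (A17),

$$F_t\ge Q+\tfrac12y^++\tau-O(\rho)+\epsilon(\Xi_t-2\Xi).$$

The last term vanishes if $Y\le-W$. Otherwise $r<y+\beta+Q$, so that $r\le2(y^++Q)$ and $\Xi\le2(y^++Q)$. Moreover, $Y_t\ge-r$ and $W_t\ge-|\beta'|$, whence $\Xi_t\ge-cr$. In both cases, the last term is at least $-c\epsilon(y^++Q)$. Requiring $c\epsilon\le1/4$ proves (A21).

*Step 5: the loss.* Define the continuous seminorm

$$|x|_*=\sup\big\{e^{-s}|\langle p^{(i)}(s),x\rangle|:\ s\ge0,\ 0\le i\le3\big\}.$$

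Since $|r(t)p(t)|_*=O(e^{(\nu-1)t})$, we have $|v_j|_*\to0$. For a large $T_1>T_0+1$, put

$$U=\{x:|x|_*<2,\ F(T_1,x)<0\},\qquad C=\{x:|x|_*\le1,\ F(T_1+1,x)\le0\}.$$

By (A21), the function $F(\cdot,x)$ has at most one zero in $[T_1,\infty)$, and it changes sign there from negative to positive. Hence the closed convex set $C$ lies in the open convex set $U$. By (A19) and (A20), $C$ contains $0$ and all $v_j$ with $j$ large.

For $x\in U$, let $T(x)$ be this zero, with $T(x)=\infty$ if there is none. The sets $\{T>t\}$ and $\{T<t\}$ are open, so $T$ is continuous. The sets $\{T\ge t\}=U\cap\{F(t,\cdot)\le0\}$, for $t\ge T_1$, are convex. Where $T$ is finite, it is smooth, and $\nabla T=-\nabla F/F_t$.

By (A19), $\rho_j\kappa_jF_t(t_j,v_j)=\rho_jr_j(1+O(h_j))$. Interpolating the last factor as in Step 2 gives a smooth function $\psi$ on $[T_1,\infty)$ with

$$\psi(t_j)=\rho_j\kappa_jF_t(t_j,v_j),\qquad0<\psi\le2\rho r,\qquad\psi'=O(\rho r).$$

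Define

$$g(x)=\int_{T(x)}^\infty\psi(t)\,dt\qquad(x\in U).$$

Then $g$ is continuous, nonnegative, and quasiconvex. By (A20), $g(0)=0$, so $0$ is a minimizer. By (A19), $\nabla g(v_j)=\psi\nabla F/F_t=G_j$.

*Step 6: the Lipschitz constant.* Let $x\in U$ with $t=T(x)<\infty$, let $\|\dot x\|=1$, and put $\dot t=\langle\nabla T,\dot x\rangle$. Dots on other quantities denote derivatives along the straight line through $(t,x)$ with direction $(\dot t,\dot x)$. Implicit differentiation gives

$$\nabla^2g(x)[\dot x,\dot x]=-\psi'\,\dot t^2+\psi\,\ddot F/F_t. \tag{A22}$$

On $\{|x|_*\le3\}$, the functions $\ell$ and $Y$ and their derivatives up to order two are $O(e^t)$. So are $\pi$, its first derivatives, and $\nabla^2\pi$. Hence $Q$ and its derivatives up to order two are $O(e^{3t})$.

By (A21), $1/F_t=O(e^t)$. It follows that

$$\nabla T=O(e^{4t}),\qquad\psi/F_t=O(he^{2t}),\qquad\psi'\dot t^2=o(1).$$

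As a function of $(Y,\beta,Q)$, the quantity $\Xi$ has first derivatives bounded by $1$ and second derivatives bounded by $c/W$. Also, $|\Xi_\beta|\le\beta/W$. Both $\Xi_\beta$ and the second derivatives vanish when $|Y|\ge W$. The chain rule and (A18) now yield

$$|\ddot F|\le\frac{c\epsilon}W\big(\dot Y^2+r^2\dot t^2+\dot Q^2\big)\mathbf 1_{\{|Y|<W\}}+O(e^{11t}). \tag{A23}$$

The last term contributes $O(he^{13t})=o(1)$ to (A22). For the first term, there are two cases.

*Case 1: $W\ge\sqrt h$.* The bracket in (A23) is $O(e^{14t})$, so the contribution to (A22) is $O(\sqrt h\,e^{16t})=o(1)$.

*Case 2: $|Y|<W<\sqrt h$.* Here $Q(t,x)<\sqrt h$. Apply Taylor's formula to the nonnegative function $Q$ on the ball of radius $h^{1/4}$ about $(t,x)$. This gives

$$|Q_t|+\|\nabla Q\|=O(h^{1/4}e^{3t})=o(1).$$

Thus $\|\nabla F\|\le3$. Since $y\ge r/2$, inequality (A21) gives $F_t\ge r/8$, and so $|\dot t|\le24/r$. Next, $|\ell|=Q+\epsilon\Xi=o(1)$, so $|Y_t|\le r$ and $|\dot Y|\le25$. The bracket in (A23) is therefore bounded by an absolute constant. Since $W\ge\rho$ and $\psi/F_t\le16\rho$, the contribution to (A22) is at most $c\epsilon$.

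Altogether, $\|\nabla^2g(x)\|\le c\epsilon+o(1)$, uniformly as $T(x)\to\infty$. We require $c\epsilon\le K/2$ when fixing $\kappa$, and afterwards take $T_1$ large. Then $\|\nabla^2g\|\le K$ on $\{T<\infty\}$.

On this set, $\|\nabla g\|=O(he^{5t})$. Its extension by zero to $\{T=\infty\}$ is therefore a continuous vector field $A$ on $U$. A segment in $U$ meets the relatively closed convex set $\{T=\infty\}$ in a closed, possibly empty, subsegment, on which $g$ and $A$ vanish. Integrating over the remaining pieces shows that $A$ is $K$-Lipschitz and that

$$g(x')-g(x)=\int_0^1\langle A(x+s(x'-x)),x'-x\rangle\,ds\qquad(x,x'\in U).$$

Thus $A=\nabla g$ on $U$, and $g$ is $K$-admissible on $C$.

Finally, start the algorithm at $v_J$, where $J$ is a large marked index, and shift the indices. Since $\alpha_J=0$, the two initial points may be taken equal. By (A15), the iterates are the points (A14), the projection is never active, and the norms tend to infinity. $\square$

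**Corollary 9.** *Let $\mathbb H$ be infinite-dimensional, let $a\ge b\ge0$, and let $\lambda,K>0$. The following are equivalent:*

*(a) the iterates (2) converge weakly for every $C$, every $K$-admissible loss with a minimizer, every sequence $\alpha_j\in[-b,a]$, and all $v_0,v_1\in C$;*

*(b) $a+b\le1$ and $\lambda K<2(1-a)$.*

**Proof.** Theorem 7 shows that (b) implies (a).

Suppose that $K\ge2(1-a)$. Take $C=\mathbb H$, the constant momentum $\alpha=\min\{a,1\}$, and $g(v)=(1-\alpha)\|v\|^2$. This loss is $K$-admissible, and $v_j=(-1)^jv_0$ solves (2). Hence (a) fails.

If $K<2(1-a)$ and $a+b>1$, then $a,b\in(0,1)$, and (a) fails by Theorem 8. $\square$

**Theorem 10.** *Let $\mathbb H=\mathbb R^n$, and let $g$ be a $K$-admissible loss on $C$. Assume (3) and $a+b<1$. Then the iterates (2) satisfy (5), with $M$ depending only on $a$, $b$, and $\lambda K$.*

*If, in addition, $g$ has a minimizer, then the iterates converge to a critical point. With $c$ and $R$ as in Theorem 7(a),*

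$$\sum_{j\ge1}\|v_j-v_{j-1}\|\le2cM^nR,$$

*and for every $\eta>0$, at most $4cM^nR/\eta$ indices $j\ge1$ satisfy $\|v_j-\wp_C(v_j-\lambda Av_j)\|\ge\eta$.*

**Proof.** We verify (A3) for $\{v_i\}$. Fix $j<l$, and put

$$D=D(j,l),\qquad q_i=q_i(v_l),\qquad N_i=\sum_{k=i}^l\|d_k\|^2.$$

We must bound $\sum_{i=j+1}^l|q_i|$ by a constant times $D^2$. Each term is at most $D^2$, so we may assume that $l\ge j+3$. By Lemma 5(a,b),

$$\sigma N_{j+3}\le g(v_{j+2})-g(v_l)+\tfrac12\|d_{j+2}\|^2\le\tfrac{11}2D^2,\qquad\text{and hence}\qquad N_{j+1}\le8D^2/\sigma. \tag{A24}$$

Let $j+2\le i<l$. If $g(v_l)\le g(v_i)$, then $q_{i+1}+\alpha_iq_i\ge-\delta_i$ by Lemma 5(c). These errors sum to at most $5N_{j+1}$.

Call $i$ *exceptional* if $g(v_l)>g(v_i)$. For such an index, Lemma 5(a) gives

$$\sigma N_{i+1}\le E_i-E_l\le\tfrac\mu2\|d_i\|^2\le(1-\sigma)(N_i-N_{i+1}).$$

Thus $N_{i+1}\le(1-\sigma)N_i$, and therefore

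$$|q_{i+1}+\alpha_iq_i|\le2D\sqrt{N_i}\le\frac{4D}\sigma\big(\sqrt{N_i}-\sqrt{N_{i+1}}\big).$$

Since $N_i$ is nonincreasing, these bounds sum over the exceptional indices to at most $4D\sqrt{N_{j+1}}/\sigma$.

Combining the two cases with (A24), we find numbers $\delta_i'\ge0$ such that

$$q_{i+1}\ge-\alpha_iq_i-\delta_i'\quad(j+2\le i<l),\qquad\sum_i\delta_i'\le52\,\sigma^{-3/2}D^2.$$

In particular, $q_{i+1}^-\le a\,q_i^++b\,q_i^-+\delta_i'$. Put $\Sigma^\pm=\sum_{i=j+1}^lq_i^\pm$. Summing, and bounding $q_{j+1}^-$ and $q_{j+2}^-$ by $D^2$, we obtain

$$\Sigma^-\le a\Sigma^++b\Sigma^-+54\,\sigma^{-3/2}D^2.$$

On the other hand, Lemma 5(d) telescopes to $\Sigma^+-\Sigma^-\le D^2/2$. It follows that $(1-a-b)\Sigma^-\le55\,\sigma^{-3/2}D^2$, and so

$$\sum_{i=j+1}^l|q_i|\le2\Sigma^-+\tfrac12D^2\le BD^2,\qquad B=\frac{111}{\sigma^{3/2}(1-a-b)}.$$

Lemma 6 now gives (5) with $M=80B$.

If a minimizer exists, Theorem 7 bounds the diameter of the whole sequence by $2cR$ and shows that its limit is critical. The bound on the total length follows from (5). Finally, the nonexpansiveness of $\wp_C$ gives

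$$\|v_j-\wp_C(v_j-Av_j)\|\le\|d_{j+1}\|+\|d_j\|.$$

The residuals therefore sum to at most $4cM^nR$, which proves the last assertion. $\square$
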